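\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Del}{\Delta_0}
\newcommand{\Lb}{\bar\ell}
\newcommand{\rb}{\bar r}
\newcommand{\wbar}{\bar w}

\title{Recovered from the Record?\\[0.25em]
\large Accountability without Verification under Sequential Review}
\author{Claude}
\date{Autonomous unpublished manuscript}

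\begin{document}
\maketitle

\begin{abstract}
An organization that never verifies the truth must judge an analyst by what reviewers later did with her report. \citet{Ye2026a} showed that a record's incentive value is the effect of effort on accuracy times the record's ability to separate correct reports from mistaken ones, so that a direct audit sets a ceiling. This paper determines when recommendations alone approach that ceiling. The state is binary, and reviewers are Bayesian with bounded, uniformly informative signals. On every deterministic observation network, the shortfall is bounded on both sides in terms of the number of reviewers who override the actions they observe. It vanishes exactly when overrides almost surely never stop. In Ye's symmetric chain with a contestable first report, it vanishes although no reviewer learns the state. For that chain, the paper finds the exact order of the shortfall, the exponent of the excess wage cost under a slack cap, and the best value of an archive of any fixed size. If the signal density is smooth and positive at the edge of its support, a vote that gives reviewer $t$ weight $1/t$ attains the optimal order.
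\end{abstract}

\section{Introduction}\label{sec:intro}

A case file often outlasts any chance of learning whether the case was decided correctly. A rejected loan has no repayment history, and an abandoned project earns no return. What remains is a log of the first recommendation and of each occasion on which someone upheld or changed it. This paper asks whether such a log can replace the missing truth when the organization pays the analyst who opened the file.

The setting is that of \citet{Ye2026a}. Hidden effort raises the accuracy of a binary report by $\Del$. Bayesian reviewers then act in sequence, and the analyst is paid on a record $G$. Ye's main theorem writes the incentive value $D(G)$ as $\Del$ times the distance between the laws of $G$ after a correct and after a mistaken report. Hence $D(G)\le\Del$, the value of checking the report against the state.

That theorem leaves the distance undetermined for the most informative public record, the full history of actions. Ye shows that the ceiling is approached if reviewers eventually learn the state. They do not in Ye's benchmark, where each reviewer sees only her predecessor and accuracy converges to some $\rb<1$. There, agreement between the first and last actions yields only $\Del(2\rb-1)$ in the limit.

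The main result, Theorem~\ref{thm:main}, adds a two-sided estimate to the decomposition. Say that a reviewer \emph{overrides} when she acts against what her observed actions alone would recommend, and let $N_T$ count the overrides through date $T$. Up to constant factors, the gap between $\Del$ and the value of the best public record lies between two positive powers of $\EE[2^{-N_T}]$. The ceiling is therefore approached if and only if overrides almost surely never stop. The result needs bounded, uniformly informative signals and a deterministic observation network. Its constants do not depend on the network or the horizon, and it requires neither symmetry nor identical reviewers.

In Ye's symmetric benchmark with a contestable first report, the gap vanishes and Theorem~\ref{thm:rate} gives its exact order. If the private log-likelihood ratio has a density that is smooth and positive at its bound $\Lb$, the order is
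\[
  \frac{T^{-(1-\operatorname{sech}(\Lb/2))}}{\sqrt{\log T}}.
\]
Three contracting results follow for the benchmark. With a slack wage cap, the minimum expected wage converges to the cost of a direct audit, with an explicit exponent. Under the same smoothness condition, a weighted vote that uses no knowledge of the signal distribution attains the displayed order and, at long horizons, rules out shirking equilibria. Finally, the best archives of $n+1$ actions approach the value of $n$ independent opinions of accuracy $\rb$. Ye's agreement limit is the case $n=1$.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:example} gives an example. Section~\ref{sec:model} sets out the model, and Section~\ref{sec:history} states the main theorem. Sections~\ref{sec:memory} through~\ref{sec:numerical} treat the benchmark. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss scope and conclude. Proofs are in the appendices.

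\section{Related literature}\label{sec:lit}

The closest work is \citet{Ye2026a}, which supplies the model, the decomposition (Theorem 5.4 there), and the benchmark's endpoint limits (Theorem 7.10). Its Corollary 9.2 shows that complete learning is sufficient for the history to approach $\Del$. The revised version, \citet{Ye2026b}, replaces the chain by one manager. It studies costly records and distinguishes supporting effort from guaranteeing it. The results below concern the chain.

The review process comes from the theory of observational learning \citep{Banerjee1992,BHW1992,SS2000,ADLO2011}. \citet{CK2004} show that actions keep switching, ever more rarely, in a model where each agent sees only her predecessor. That phenomenon drives the benchmark, and the contribution here is to measure the evidence it leaves. \citet{DOT2013} rule out almost sure learning with bounded signals by noting that an infinite action path with positive probability in one state also has positive probability in the other. The lower bound in Theorem~\ref{thm:main} is a finite-horizon counterpart of that idea. \citet{Sugano2026} and \citet{Chen2026} construct deterministic networks on which agents learn in probability from bounded signals. Chen also gives a sufficient condition for an outside observer to learn on certain random networks. Theorem~\ref{thm:main} covers every deterministic network, whether or not its members learn.

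On the contracting side, the analysis builds on \citet{Holmstrom1979} and on the study of bounded payments by \citet{JKS2008}. Paying experts for confirmation by others appears in \citet{GM2007} and \citet{Azrieli2021}. Here the confirming opinions descend from the report being judged. \citet{FII2023} derive rates of convergence to the first best as monitoring data accumulate and show that lenient binary contracts attain them. Theorem~\ref{thm:cost} uses a cutoff in the same spirit, with endogenous and increasingly persistent data.

Several tools are classical. Hellinger affinities characterize singularity of measures \citep{Kakutani1948,KLS1977}, and the last of these gives another route to Theorem~\ref{thm:main}(iii) once Lemma~\ref{lem:override} is known. Tilting a law to obtain an error rate and its square-root correction follows \citet{Chernoff1952} and \citet{BR1960}. The cost calculation follows the usual proof of Stein's lemma. The simulation argument for finite archives is the one behind the composition theorem of \citet{KOV2017}.

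\section{A simple example: reading the file three times}\label{sec:example}

Suppose each reviewer mechanically reverses a correct recommendation with probability $0.1$ and a mistaken one with probability $0.3$. Accuracy converges to $3/4$. The effect of today's correctness on correctness $m$ dates later is $0.6^m$, so the final outcome soon says almost nothing about the first report.

A late recommendation agrees with a correct first report with probability about $3/4$, and with a mistaken one with probability about $1/4$. Agreement thus separates the two cases by $1/2$. Now read the file at three widely spaced dates. The chain forgets each reading before the next, so the readings are nearly independent given the state. Their majority is correct with probability about $27/32$, and the separation rises to $11/16$. Further readings bring it as close to one as desired.

The forgetting that ruins outcome evaluation therefore produces independent checks on the report. With Bayesian reviewers, however, reversal rates are endogenous and may fall to zero. The question is how much evidence accumulates as they fall.

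\section{Model and contractible records}\label{sec:model}

\subsection{Effort and the first report}

The state $\theta\in\{-1,+1\}$ has prior probabilities $\pi_\theta>0$. A risk-neutral analyst, who does not observe the state, chooses hidden effort $e\in\{H,L\}$. High effort costs $\kappa>0$ more than low effort. Her investigation mechanically produces a report $a_0\in\{-1,+1\}$ with
\[
  \PP(a_0=\theta\mid\theta,e)=\alpha_e(\theta),
  \qquad 0<\alpha_L(\theta)<\alpha_H(\theta)<1.
\]
The gain in accuracy is $\Del:=\sum_\theta\pi_\theta[\alpha_H(\theta)-\alpha_L(\theta)]$.

\subsection{Downstream review and overrides}

Reviewer $t\ge1$ sees a private signal and the actions at the dates in a set $O_t\subseteq\{0,\ldots,t-1\}$. The sets are deterministic and commonly known, and together they form the \emph{architecture}. She chooses $a_t\in\{-1,+1\}$ to maximize the probability of matching the state, breaking ties in any way, possibly by private randomization.

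\begin{assumption}[Bounded, uniformly informative signals]\label{ass:signals}
Given $\theta$, the signals are independent of one another and of $(e,a_0)$. There are $\Lb<\infty$ and $\eta>0$ such that every reviewer's private log-likelihood ratio $\ell_t$ lies in $[-\Lb,\Lb]$, and the laws of her signal in the two states are at total-variation distance at least $\eta$.
\end{assumption}

Signals may have atoms, be asymmetric, and differ across reviewers. Fix a profile of reviewer strategies that is optimal when high effort is expected. Write $\PP^e$ for the law under this profile when actual effort is $e$.

\begin{definition}[Override]
A reviewer's \emph{default} is the more likely state under $\PP^H$ given only the actions she observes, with $+1$ chosen at a tie. She \emph{overrides} if her action differs from her default. Let $N_T$ be the number of overrides at dates $1,\ldots,T$, and set $\phi_T:=\EE^H[2^{-N_T}]$.
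\end{definition}

\subsection{Records and wages}

Let $H_T:=(a_0,\ldots,a_T)$. A record $G$ is a function of $(\theta,H_T)$, and it is \emph{public} if it depends on $H_T$ alone. Let $D(G)$ be the total-variation distance between its laws under $\PP^H$ and $\PP^L$.

A wage $w(G)\in[0,\wbar]$ implements high effort if $\EE^H[w]-\EE^L[w]\ge\kappa$. The left side is maximized by paying $\wbar$ on the values that high effort makes more likely. Implementation is therefore possible exactly when $\wbar D(G)\ge\kappa$. Let $C^*(G)$ be the least value of $\EE^H[w]$ among implementing wages. A direct audit observes $(\theta,a_0)$ and can implement high effort by paying
\[
  w^*:=\kappa/\Del
\]
for a correct report.

\section{Information content of the public history}\label{sec:history}

Let $K_{\theta,a}$ be the law of $(\theta,H_T)$ given the state $\theta$ and the report $a_0=a$. It does not depend on effort. Weight each state by its share of the accuracy gain, $\omega_\theta:=\pi_\theta[\alpha_H(\theta)-\alpha_L(\theta)]/\Del$, and define the correct and mistaken branches
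\[
  \nu^C:=\sum_\theta\omega_\theta K_{\theta,\theta},
  \qquad
  \nu^M:=\sum_\theta\omega_\theta K_{\theta,-\theta}.
\]
Write $\nu_G^C$ and $\nu_G^M$ for the induced laws of $G$, and put $W_T:=\TV(\nu^C_{H_T},\nu^M_{H_T})$.

\begin{lemma}[An override is evidence]\label{lem:override}
Under Assumption~\ref{ass:signals}, after any history of positive probability, an override is at least $1+\eta$ times as likely when the default is wrong as when it is right.
\end{lemma}

The factor does not deteriorate as overrides become rare, because a rarer override requires a stronger signal.

\begin{theorem}[Decomposition with override bounds]\label{thm:main}
Under Assumption~\ref{ass:signals}, the following hold for every architecture and every optimal reviewer profile.
\begin{enumerate}[label=(\roman*)]
\item Every record satisfies $D(G)=\Del\TV(\nu_G^C,\nu_G^M)$.
\item At every horizon $T$, the largest value of a public record is $D(H_T)=\Del W_T$, and
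\begin{equation}\label{eq:main}
  c\,\phi_T^{\,1+3e^{2\Lb}}\ \le\ 1-W_T\ \le\ c'\,\phi_T^{\,\gamma}.
\end{equation}
Here $\gamma>0$ depends only on $\eta$, and $c,c'>0$ depend only on the prior and the report technology.
\item $D(H_T)\to\Del$ if and only if $N_T\to\infty$ almost surely under $\PP^H$.
\end{enumerate}
\end{theorem}

Part (i) is Ye's identity, with the weights $\omega_\theta$ allowing accuracy to depend on the state. Parts (ii) and (iii) are the improvement. The left inequality lowers the ceiling for all public records, and the right inequality guarantees value from the full history. By part (iii), endless overrides are necessary and sufficient for every cap $\wbar>w^*$ to support effort at long horizons without verification. They stop, for instance, in the cascade of \citet[Example 9.3]{Ye2026a}, so no public record approaches the ceiling there.

In a chain, the condition in part (iii) is the same condition that destroys outcome evaluation.

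\begin{corollary}[Washout is equivalent to recovery]\label{cor:duality}
Suppose Assumption~\ref{ass:signals} holds, $O_t=\{t-1\}$ for all $t$, and $\PP^H(a_0=\theta)>\max\{\pi_{+1},\pi_{-1}\}$. Suppose also that every action influences the next:
\[
  \lambda_t^\theta:=\PP^H(a_{t+1}=1\mid a_t=1,\theta)-\PP^H(a_{t+1}=1\mid a_t=-1,\theta)>0
\]
for all $t$ and $\theta$. Then $D(\theta,a_T)\to0$ if and only if $D(H_T)\to\Del$.
\end{corollary}

Ye's endpoint duality shows that, under symmetry, agreement recovers part of the value that the outcome loses. The corollary shows that the history recovers all of it, with or without symmetry.

\section{Memory-1 review}\label{sec:memory}

This section and the next use Ye's contestable benchmark. Put $\rb:=e^{\Lb}/(1+e^{\Lb})$.

\begin{assumption}[Benchmark]\label{ass:bench}
The prior is uniform, $O_t=\{t-1\}$, and $\alpha_e(\theta)=\alpha_e$ with $1/2<\alpha_L<\alpha_H<\rb$. Signals satisfy Assumption~\ref{ass:signals} and are identically distributed. In state $+1$, $\ell_t$ has distribution function $F$ and a density $f$ that is continuous and positive on $(-\Lb,\Lb)$. In state $-1$, $-\ell_t$ has that same law.
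\end{assumption}

Some statements also use Ye's regularity condition.

\begin{assumption}[Smooth frontier]\label{ass:smooth}
The density $f$ has a continuously differentiable extension to a neighborhood of $\Lb$, with $f(\Lb)>0$.
\end{assumption}

\subsection{Reversal rates}

Let $r_t:=\PP^H(a_t=\theta)$ and $s_t:=\log[r_t/(1-r_t)]$. By symmetry, reviewer $t+1$ chooses the sign of $a_ts_t+\ell_{t+1}$. She reverses a correct action with probability $p_t:=F(-s_t)$ and a mistaken one with probability $b_t:=1-F(s_t)$. Define
\[
  u_t:=p_t+b_t,\qquad \lambda_t:=1-u_t,\qquad
  \Pi_T:=\prod_{t<T}\lambda_t,\qquad \tau_T:=\log(1/\Pi_T).
\]
As in \citet{Ye2026a}, the outcome record has value $D(\theta,a_T)=\Del\Pi_T$.

\begin{lemma}[Belief path]\label{lem:path}
Under Assumption~\ref{ass:bench}, $r_t\uparrow\rb$, $0<u_t<1$, $u_t\to0$, $r_t<b_t/u_t\le\rb$, and $T\Pi_T\to0$. If Assumption~\ref{ass:smooth} also holds, then $\rb-r_t=O(1/t)$ and $u_t=2/t+O(t^{-2}\log t)$.
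\end{lemma}

The limit of $r_t$ and the smooth-frontier expansions are due to Ye. The bound $\Pi_T=o(1/T)$ adds a washout rate that needs no smoothness.

\subsection{The rate of recovery}

Let $Y_t:=a_0a_t$ record agreement with the first report, and set
\[
  g_t:=\log\frac{1-p_t}{1-b_t},\qquad k_t:=\log\frac{b_t}{p_t},\qquad
  \rho_t:=\sqrt{p_tb_t}+\sqrt{(1-p_t)(1-b_t)},\qquad B_T:=\prod_{t<T}\rho_t.
\]

\begin{proposition}[The history as a weighted vote]\label{prop:vote}
Under Assumption~\ref{ass:bench}, the log-likelihood ratio of $H_T$ between the correct and mistaken branches is
\begin{equation}\label{eq:LLR}
  \Lambda_T=\frac12\sum_{t<T}\bigl[g_t(Y_{t+1}+Y_t)+k_t(Y_{t+1}-Y_t)\bigr].
\end{equation}
It differs from $V_T:=\sum_{t<T}g_tY_t$ by at most $2\Lb$.
\end{proposition}

The strongest contract pays when $\Lambda_T>0$, so it is a weighted vote. Up to a bounded correction, an entry's weight is the evidence conveyed by surviving the next review.

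Write $x_T\asymp y_T$ if $x_T/y_T$ lies between two positive constants for all large $T$. From here on, constants may depend on all primitives.

\begin{theorem}[Exact order of recovery]\label{thm:rate}
Suppose Assumption~\ref{ass:bench} holds, and let $\chi:=\frac12-\sqrt{\rb(1-\rb)}>0$. Then $D(\theta,a_T)+D(H_T)\le\Del$ at every horizon, and
\begin{equation}\label{eq:rate}
  \Del-D(H_T)\asymp\frac{B_T}{\sqrt{\tau_T}}=\Pi_T^{\,\chi+o(1)}.
\end{equation}
In particular, the gap is at most $T^{-\chi+o(1)}$. If Assumption~\ref{ass:smooth} also holds, then
\begin{equation}\label{eq:smoothrate}
  \Del-D(H_T)\asymp\frac{T^{-2\chi}}{\sqrt{\log T}},
  \qquad 2\chi=1-\operatorname{sech}(\Lb/2).
\end{equation}
\end{theorem}

The shape of the signal density determines how fast the outcome is washed out. The exponent $\chi$ that converts washout into recovery depends only on the strongest possible signal.

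\section{Hidden effort and history evaluation}\label{sec:contracts}

\subsection{Expected wage costs}

In the benchmark, a direct audit costs $\alpha_Hw^*$. Ye's agreement contract, when feasible, carries a limiting premium of $w^*(1-\rb)/(2\rb-1)$. Keeping the history removes this premium.

\begin{theorem}[A vanishing premium]\label{thm:cost}
Suppose Assumption~\ref{ass:bench} holds and $w^*<\wbar<\infty$. Then high effort is implementable on $H_T$ for all large $T$, and
\[
  C^*(H_T)-\alpha_Hw^*=\Pi_T^{\,(2\rb-1)^2+o(1)}.
\]
If Assumption~\ref{ass:smooth} also holds, this premium is $T^{-2\tanh^2(\Lb/2)+o(1)}$.
\end{theorem}

\subsection{The harmonic vote}

The weights in \eqref{eq:LLR} depend on the signal distribution and on the effort reviewers expect. The following event depends on neither:
\[
  E_T:=\Bigl\{\sum_{t=1}^T\frac{a_0a_t}{t}>0\Bigr\}.
\]
Given a wage, an equilibrium consists of a possibly mixed effort choice and reviewer strategies, each optimal against the others.

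\begin{proposition}[Optimal order and unique implementation]\label{prop:harmonic}
Suppose Assumptions~\ref{ass:bench} and~\ref{ass:smooth} hold. Then
\[
  \Del-\bigl[\PP^H(E_T)-\PP^L(E_T)\bigr]\asymp\Del-D(H_T).
\]
Moreover, fix a bonus $w\in(w^*,\wbar]$ and pay it on $E_T$ only. For all large $T$, high effort is the only equilibrium effort choice, and the expected wage converges to $\alpha_Hw$.
\end{proposition}

With a slack cap, the principal can thus guarantee effort at a cost arbitrarily close to that of a direct audit. The signal distribution affects only how long the review must run.

\subsection{Finite archives}

An organization may retain only a few entries. Let
\[
  \mu_n:=\TV\bigl(\operatorname{Bin}(n,\rb),\operatorname{Bin}(n,1-\rb)\bigr).
\]

\begin{proposition}[The value of $n+1$ entries]\label{prop:archive}
Under Assumption~\ref{ass:bench}, for every $n\ge1$,
\[
  \sup_{0\le t_0<\cdots<t_n}D(a_{t_0},\ldots,a_{t_n})=\Del\mu_n.
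\]
The supremum is approached by keeping $a_0$ and $n$ widely spaced later actions.
\end{proposition}

Since $\mu_1=\mu_2=2\rb-1$, no three actions at fixed dates improve on Ye's agreement limit. Four do, because $\mu_3=(2\rb-1)[1+2\rb(1-\rb)]$. As $\mu_n<1$, no fixed number of such entries approaches a direct audit.

\section{Numerical example}\label{sec:numerical}

Take Ye's specification, which has $\Lb=1.2$, $\alpha_H=0.65$, $\alpha_L=0.55$, $\kappa=0.005$, $\wbar=0.20$, and a density that is constant near $\Lb$. Then $\rb\approx0.7685$ and $w^*=0.05$. Table~\ref{tab:values} evaluates the limits above.

\begin{table}[ht]
\centering
\caption{Long-horizon values of public records}\label{tab:values}
\begin{tabular}{@{}lcc@{}}
\toprule
Record & $D/\Del$ & Required wage cap\\
\midrule
First and last actions & 0.537 & 0.0931\\
First report and three spaced actions & 0.728 & 0.0687\\
First report and five spaced actions & 0.830 & 0.0602\\
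Full history & 1 & 0.0500\\
\bottomrule
\end{tabular}
\end{table}

The limiting expected wage falls from $0.0541$ under agreement to $0.0325$ under history evaluation. Convergence is slow: the exponent in \eqref{eq:smoothrate} is about $0.156$, and the wage premium decays with exponent about $0.577$.

\section{Discussion}\label{sec:discussion}

The results have three limits. First, the powers in \eqref{eq:main} are not claimed to be best possible. Exact orders are proved only for the symmetric benchmark, and because they are asymptotic, they do not promise that a short chain comes close to an audit.

Second, the principal must know who observed whom. In the random network of \citet[Theorem 2]{Chen2026}, infinitely many agents act on their own signals, yet an observer who cannot tell them from imitators may fail to learn. Counting overrides is therefore not enough when observation sets are hidden.

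Third, as in Ye's model, the state is binary, the report is mechanical, and reviewers care only about matching the state. A reviewer who colluded with the analyst could distort the vote.

\section{Conclusion}\label{sec:conclusion}

Ye's decomposition reduces a record's value to its separation of correct and mistaken reports. With bounded, uniformly informative signals on a deterministic network, the best public separation is controlled from both sides by the number of overrides. In the contestable memory-1 benchmark it becomes complete, at an explicit rate, although every reviewer's accuracy stays below $\rb$. A sufficiently long log then does nearly as well as verifying the state.

\appendix

\section{Proofs for Section~\ref{sec:history}}

Let $P_\theta$ be the law of $H_T$ given $\theta$ under high effort. After any history, the probabilities of a given next action in the two states are within a factor $e^{\Lb}$ of each other, because they integrate the same function against the two signal laws. Thus $P_{+1}$ and $P_{-1}$ have the same support, and sums over $h$ run over that support. Note that $N_T$ is a function of $H_T$.

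\begin{proof}[Proof of Lemma~\ref{lem:override}]
Fix the history and let $d$ be the default. The observed actions give odds $o\ge1$ in favor of $d$. Let $X$ be the likelihood ratio of the private signal in favor of $-d$. The reviewer overrides if $X>o$ and does not if $X<o$. Her probability $\psi(X)$ of overriding given $X$ is therefore nondecreasing and vanishes for $X<1$.

Let $\EE_d$ denote expectation over the signal in state $d$. The override probabilities in states $d$ and $-d$ are $z=\EE_d[\psi(X)]$ and $z'=\EE_d[X\psi(X)]$. Nondecreasing functions of one random variable have nonnegative covariance, so
\[
  z'-z=\EE_d[(X-1)^+\psi(X)]\ge\EE_d[(X-1)^+]\,z\ge\eta z.
\]
The last step uses that $\EE_d[(X-1)^+]$ is the total-variation distance between the signal laws.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The law of $(\theta,H_T)$ under effort $e$ is $\sum_\theta\pi_\theta[\alpha_e(\theta)K_{\theta,\theta}+(1-\alpha_e(\theta))K_{\theta,-\theta}]$. Subtracting gives $\PP^H-\PP^L=\Del(\nu^C-\nu^M)$, which proves (i). Every event defined by a public record is defined by $H_T$, so $H_T$ has the largest value among public records.

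\emph{Step 1: reduction to the state.} Put $m(h):=\min\{P_{+1}(h),P_{-1}(h)\}$ and $m_T:=\sum_hm(h)$. If $h$ begins with $a_0=a$, then
\[
  \nu^C(h)=\frac{\omega_a}{\alpha_H(a)}P_a(h),
  \qquad
  \nu^M(h)=\frac{\omega_{-a}}{1-\alpha_H(-a)}P_{-a}(h).
\]
Since $1-W_T=\sum_h\min\{\nu^C(h),\nu^M(h)\}$, the ratio $(1-W_T)/m_T$ lies between the smallest and largest of these four coefficients. It suffices to bound $m_T$.

\emph{Step 2: upper bound.} Let $\beta:=\frac12[(1+\eta)^{1/2}+(1+\eta)^{-1/2}]>1$. Let $z,z'$ be the override probabilities in the two states after some history. Lemma~\ref{lem:override} gives $\beta\sqrt{zz'}\le(z+z')/2$. Also $\sqrt{(1-z)(1-z')}\le1-(z+z')/2$, so
\[
  \beta\sqrt{zz'}+\sqrt{(1-z)(1-z')}\le1.
\]
Summing out $a_T,\ldots,a_1$ in turn with this inequality, and $a_0$ by Cauchy--Schwarz, gives
\[
  \sum_hm(h)\beta^{N_T}\le\sum_h\sqrt{P_{+1}(h)P_{-1}(h)}\,\beta^{N_T}\le1.
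\]
Moreover $\sum_hm(h)2^{-N_T}\le\phi_T$, because $m(h)\le\PP^H(H_T=h)$. Set $\gamma:=\log\beta/\log(2\beta)$, so that $\beta^{1-\gamma}2^{-\gamma}=1$. H\"older's inequality yields
\[
  m_T\le\Bigl(\sum_hm(h)\beta^{N_T}\Bigr)^{1-\gamma}\Bigl(\sum_hm(h)2^{-N_T}\Bigr)^{\gamma}\le\phi_T^\gamma.
\]

\emph{Step 3: lower bound.} Fix $\theta$, and now let $z$ and $z'$ be the override probabilities in states $\theta$ and $-\theta$. Put $R:=e^{2\Lb}-1$ and $\epsilon:=e^{-2\Lb}/3$, so $\epsilon R\le1/3$. Suppose $0<z<1$. Then $z/z'\le1+R$, and
\[
  z'-z=z'(1-z)-z(1-z')\le Rz(1-z'),
\]
which gives $(1-z)/(1-z')\le1+Rz$. Using $(1+x)^\epsilon\le1+\epsilon x$,
\begin{equation}\label{eq:step}
  (1-z)\max\Bigl\{1,\frac{1-z}{1-z'}\Bigr\}^{\epsilon}
  +\frac z2\max\Bigl\{1,\frac z{z'}\Bigr\}^{\epsilon}
  \le(1-z)\Bigl(1+\frac z3\Bigr)+\frac{2z}3\le1.
\end{equation}
If $z\in\{0,1\}$, then $z'=z$, and the bound holds with the impossible action omitted.

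Let $L_0\ge1$ be the largest likelihood ratio that $a_0$ can carry for either state under high effort. We have $P_\theta/m=\max\{1,P_\theta/P_{-\theta}\}$ and $\max\{1,xy\}\le\max\{1,x\}\max\{1,y\}$. Summing out the actions with \eqref{eq:step} therefore gives
\[
  \sum_hP_\theta(h)\,2^{-N_T}\bigl(P_\theta(h)/m(h)\bigr)^\epsilon\le L_0^\epsilon.
\]
By H\"older's inequality,
\[
  \sum_hP_\theta\,2^{-N_T}
  =\sum_h\Bigl[P_\theta\,2^{-N_T}(P_\theta/m)^\epsilon\Bigr]^{\frac1{1+\epsilon}}
   \Bigl[m\,2^{-N_T}\Bigr]^{\frac\epsilon{1+\epsilon}}
  \le(L_0m_T)^{\frac\epsilon{1+\epsilon}}.
\]
Averaging over $\theta$ gives $m_T\ge L_0^{-1}\phi_T^{1+1/\epsilon}$, which completes (ii).

Finally, $N_T$ is nondecreasing, so by bounded convergence $\phi_T\to0$ exactly when $N_T\to\infty$ almost surely. Part (iii) follows from \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:duality}]
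Let $r_t:=\PP^H(a_t=\theta)$. Copying is feasible, so $r_t\ge r_0$. For either action $a$,
\[
  \PP^H(a_t=a,\theta=a)-\PP^H(a_t=a,\theta=-a)=r_t-\pi_{-a}>0.
\]
Thus both actions occur, the default is the predecessor's action, and overrides are reversals. Given $\theta$, actions form a Markov chain, and changing $a_0$ changes the probability of $a_T=1$ by $\prod_{t<T}\lambda_t^\theta$. By Theorem~\ref{thm:main}(i),
\[
  D(\theta,a_T)=\Del\sum_\theta\omega_\theta\prod_{t<T}\lambda_t^\theta.
\]

Let $z_t^\theta(a)$ be the probability in state $\theta$ of reversing $a_t=a$, so $1-\lambda_t^\theta=z_t^\theta(1)+z_t^\theta(-1)$. Signals are bounded, so convergence of $\sum_tz_t^\theta(a)$ does not depend on $\theta$. If that series converges, then $a$ is almost surely reversed finitely often, by Borel--Cantelli. If it diverges, then $a$ is almost surely not kept forever, since $\prod_{t\ge n}(1-z_t^\theta(a))=0$ for every $n$.

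If the series converged for $a$ and diverged for $-a$, then $a_t\to a$ almost surely and $r_t\to\pi_a<r_0$, which is impossible. If both series converge, the products have positive limits, because every $\lambda_t^\theta>0$, and overrides stop. If both diverge, the products vanish and overrides never stop. Theorem~\ref{thm:main}(iii) completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:memory}}

Because $\ell_t$ is a log-likelihood ratio, its density in state $-1$ is $e^{-z}f(z)$. Symmetry gives $f(-z)=e^{-z}f(z)$. Regard $p,b,u,\lambda,g,k$ as functions of the accuracy $r$ through $s=\log[r/(1-r)]$. For $1/2<r<\rb$, with expectations in state $+1$,
\begin{equation}\label{eq:ratios}
  \frac pb=\EE[e^{-\ell}\mid\ell>s],
  \qquad
  \frac{1-b}{1-p}=\EE[e^{-\ell}\mid\ell>-s].
\end{equation}
Hence $k$ is nondecreasing in $r$ with $s<k\le\Lb$, and $g$ is nonincreasing in $r$ with $0<g\le\Lb$.

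\begin{proof}[Proof of Lemma~\ref{lem:path}]
Accuracy follows $r_{t+1}=\Psi(r_t)$, where $\Psi(r):=b(r)+\lambda(r)r$ is continuous and $\Psi(\rb)=\rb$. For $1/2<r<\rb$, positivity of $f$ gives $0<u(r)<1$. The inequalities $s<k\le\Lb$ say that $r<b/u\le\rb$. In particular, $\Psi(r)-r=b-ur>0$.

A reviewer facing accuracy $r'$ could use the threshold suited to $r$. Therefore
\begin{equation}\label{eq:subgradient}
  \Psi(r')-\Psi(r)\ge\lambda(r)(r'-r)
  \qquad\text{for }r,r'\in(1/2,\rb].
\end{equation}
So $\Psi$ is strictly increasing, and $r_t$ increases while staying below $\rb$. Its limit is a fixed point, hence $\rb$, and $u_t\to0$. Iterating \eqref{eq:subgradient} gives $r_{t+1}-r_t\ge\Pi_t(r_1-r_0)$. The decreasing sequence $\Pi_t$ is thus summable, which implies $T\Pi_T\to0$.

Now impose Assumption~\ref{ass:smooth}; the calculation follows \citet[Appendix D]{Ye2026a}. With $\delta=\rb-r$, there is $A>0$ such that
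\[
  u(r)=\int_s^{\Lb}(1+e^{-z})f(z)\,dz=A\delta+O(\delta^2).
\]
Applying \eqref{eq:subgradient} in both directions shows that $\Psi'=\lambda$. Hence $\delta_{t+1}=\delta_t-\frac A2\delta_t^2+O(\delta_t^3)$, and $1/\delta_{t+1}-1/\delta_t=A/2+O(\delta_t)$. Summing gives first $\delta_t=O(1/t)$ and then $1/\delta_t=At/2+O(\log t)$. The expansion of $u_t$ follows.
\end{proof}

The lemma gives $b_t/u_t\to\rb$ and $u_t\to0$. Taylor expansion then yields
\begin{equation}\label{eq:asym}
\begin{gathered}
  g_t\sim(2\rb-1)u_t,\qquad \sqrt{p_tb_t}\sim\sqrt{\rb(1-\rb)}\,u_t,\\
  -\log\rho_t\sim\chi u_t,\qquad \sum_{t<T}u_t\sim\tau_T\to\infty.
\end{gathered}
\end{equation}
Under Assumption~\ref{ass:smooth}, $b_t/u_t=\rb+O(1/t)$ and the Taylor remainders are $O(u_t^2)$, so
\begin{equation}\label{eq:smoothasym}
  g_t=\frac{2(2\rb-1)}t+O\Bigl(\frac{\log t}{t^2}\Bigr),\quad
  -\log\rho_t=\frac{2\chi}t+O\Bigl(\frac{\log t}{t^2}\Bigr),\quad
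  \tau_T=2\log T+O(1).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:vote}]
In either branch, $a_0$ is a fair sign independent of the Markov chain $(Y_t)$, and $Y_0=1$. In the correct branch, $Y$ moves from $+1$ to $-1$ with probability $p_t$ and from $-1$ to $+1$ with probability $b_t$. The mistaken branch exchanges these probabilities. The transitions $(+,+)$, $(-,-)$, $(-,+)$, $(+,-)$ thus have log-likelihood ratios $g_t$, $-g_t$, $k_t$, $-k_t$. This is \eqref{eq:LLR}, and
\[
  \Lambda_T-V_T=\frac12\sum_{t<T}(g_t+k_t)(Y_{t+1}-Y_t).
\]
For a monotone sequence $x_t\in[0,\Lb]$, summation by parts gives
\[
  \Bigl|\sum_{t<T}x_t(Y_{t+1}-Y_t)\Bigr|\le x_0+x_{T-1}+|x_{T-1}-x_0|\le2\Lb.
\]
By \eqref{eq:ratios}, this applies to both $(g_t)$ and $(k_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The $Y$-path with no reversal has probability at least $\prod_{t<T}(1-b_t)\ge\Pi_T$ in each branch. So $1-W_T\ge\Pi_T$, which is the first claim.

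\emph{Step 1: change of measure.} Let $Q$ be the law under which $Y_0=1$ and $Y$ changes sign from $t$ to $t+1$ with probability $q_t:=\sqrt{p_tb_t}/\rho_t$, independently across dates. Every path $y$ satisfies $\sqrt{\nu^C(y)\nu^M(y)}=B_TQ(y)$. Therefore
\begin{equation}\label{eq:tilt}
  1-W_T=\sum_y\min\{\nu^C(y),\nu^M(y)\}=B_T\,\EE_Q\bigl[e^{-|\Lambda_T|/2}\bigr].
\end{equation}
Put $S:=\sum_{t<T}g_t$, so $S\asymp\tau_T$ by \eqref{eq:asym}. By Proposition~\ref{prop:vote}, the first relation in \eqref{eq:rate} follows from
\begin{equation}\label{eq:local}
  \EE_Q\bigl[e^{-|V_T|/2}\bigr]\asymp S^{-1/2}.
\end{equation}

\emph{Step 2: independent signs.} Since $u_t<1$, we have $q_t<1/2$. By \eqref{eq:asym}, there are $c_1,c_2>0$ with $c_1g_t\le2q_t\le c_2g_t$ for all $t$. Generate $Q$ as follows: independently at each step, with probability $2q_t$ redraw $Y_{t+1}$ as a fair sign, and otherwise set $Y_{t+1}=Y_t$.

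The redraws divide $\{0,\ldots,T-1\}$ into consecutive blocks numbered $0,\ldots,J$. Let $A_j$ be the sum of $g_t$ over block $j$, which we call its weight. Conditional on the blocks,
\[
  V_T=A_0+\sum_{j=1}^J\varepsilon_jA_j
\]
with independent fair signs $\varepsilon_j$. Put $\sigma^2:=\sum_{j\ge1}A_j^2$ and $\Gamma:=\sum_{j\ge1}A_j^3$.

Condition on a block starting at a given date. Its weight exceeds $x$ only if no redraw occurs on a fixed run of steps whose $g_t$ sum to at least $x-\Lb$. This has probability at most $e^{-c_1(x-\Lb)}$. Hence $\EE_QA_0=O(1)$. Summing over the possible starting dates also gives $\EE_Q\Gamma=O(\EE_QJ)$.

The count $J$ is a sum of independent indicators with mean and variance at most $c_2S$. Thus $\EE_Q\Gamma=O(S)$, and by the inequalities of Chebyshev and Markov, the event
\[
  \mathcal E:=\{J\le2c_2S,\ A_0\le S/2\}
\]
has probability $1-O(1/S)$. On $\mathcal E$, Cauchy--Schwarz gives $\sigma^2\ge(S/2)^2/J\ge S/(8c_2)$.

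\emph{Step 3: normal approximation.} The Berry--Esseen theorem \citep[Section XVI.5]{Feller1971} states that a sum of independent centered variables, with total variance $\sigma^2$ and total absolute third moment $\Gamma$, has distribution function within $6\Gamma/\sigma^3$ of that of $\sigma Z$, where $Z$ is standard normal. So for every interval $I$, on $\mathcal E$,
\begin{equation}\label{eq:BE}
  \bigl|Q(V_T\in I\mid\text{blocks})-\PP_Z(A_0+\sigma Z\in I)\bigr|\le12\,\Gamma/\sigma^3.
\end{equation}
Taking expectations shows that, uniformly over intervals of length one,
\[
  Q(V_T\in I)\le O(S^{-1/2})+O(S^{-3/2})\,\EE_Q\Gamma+O(1/S)=O(S^{-1/2}).
\]
Summing over unit intervals against $e^{-|x|/2}$ proves the upper bound in \eqref{eq:local}.

For the lower bound, Markov's inequality gives a constant $K_1$ such that
\[
  \mathcal E':=\mathcal E\cap\{A_0\le K_1,\ \Gamma\le K_1S\}
\]
has probability at least $1/2$ for large $T$. On $\mathcal E'$, Cauchy--Schwarz gives $\sigma^2\le\sqrt{S\Gamma}\le\sqrt{K_1}\,S$, and the right side of \eqref{eq:BE} is at most $c_3S^{-1/2}$ for a constant $c_3$. For any fixed $K_2$ and large $T$, we have $K_2\le\sigma$ on $\mathcal E'$. Then $\PP_Z(|\sigma Z|\le K_2)\ge c_4K_2S^{-1/2}$, where $c_4>0$ does not depend on $K_2$. Choose $K_2$ with $c_4K_2\ge c_3+1$. It follows that $Q(|V_T|\le K_1+K_2)\ge\frac12S^{-1/2}$, proving \eqref{eq:local}.

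\emph{Step 4: exponents.} By \eqref{eq:asym}, $-\log B_T\sim\chi\tau_T$, which completes \eqref{eq:rate}. Lemma~\ref{lem:path} gives $\Pi_T\le1/T$ for large $T$, and hence the bound $T^{-\chi+o(1)}$. Under Assumption~\ref{ass:smooth}, \eqref{eq:smoothasym} gives $B_T\asymp T^{-2\chi}$ and $\tau_T\asymp\log T$. Finally, $2\sqrt{\rb(1-\rb)}=\operatorname{sech}(\Lb/2)$.
\end{proof}

\section{Proofs for Section~\ref{sec:contracts}}

For $i\le t$, let $p_{i,t}$ be the probability that $a_t$ is mistaken given that $a_i$ is correct. Let $b_{i,t}$ be the probability that $a_t$ is correct given that $a_i$ is mistaken. Both vanish at $t=i$, and
\[
  p_{i,t+1}=p_t+\lambda_tp_{i,t},\qquad b_{i,t+1}=b_t+\lambda_tb_{i,t}.
\]
Induction gives
\begin{equation}\label{eq:multi}
  1-p_{i,t}-b_{i,t}=\Pi_t/\Pi_i,
  \qquad p_{i,t}\le b_{i,t}\le e^{\Lb}p_{i,t}.
\end{equation}
The accuracy $r_t$ is a weighted average of $1-p_{i,t}$ and $b_{i,t}$. By \eqref{eq:multi}, both therefore converge to $\rb$ as $t\to\infty$ with $i$ fixed.

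\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Put $\zeta:=(2\rb-1)^2$. Under $\nu^C$, the mean of $Y_t$ tends to $2\rb-1$, so the mean of $V_T$ is $(\zeta+o(1))\tau_T$ by \eqref{eq:asym}. For $i\le t$, the conditional mean of $Y_t$ given $Y_i$ has slope $\Pi_t/\Pi_i$, so their covariance lies in $[0,\Pi_t/\Pi_i]$. Since $g_t=O(u_t)$ and $u_t\Pi_t=\Pi_t-\Pi_{t+1}$,
\[
  \operatorname{Var}(V_T)\le2\sum_{i<T}g_i\sum_{t\ge i}g_t\frac{\Pi_t}{\Pi_i}=O(\tau_T).
\]
By Chebyshev's inequality and Proposition~\ref{prop:vote}, $\Lambda_T/\tau_T\to\zeta$ in $\nu^C$-probability.

Let $w_C$ and $w_M$ be the means of a wage in the two branches. In the benchmark, $\PP^e=\alpha_e\nu^C+(1-\alpha_e)\nu^M$. The incentive constraint is therefore $w_C-w_M\ge w^*$, and the cost is $w_M+\alpha_H(w_C-w_M)$. Scaling a wage down makes the constraint bind. So the premium is the least $w_M$ among wages with $w_C-w_M=w^*$.

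Fix $\epsilon\in(0,\zeta)$, and let $A:=\{\Lambda_T\ge(\zeta-\epsilon)\tau_T\}$. Then $\nu^C(A)\to1$ and $\nu^M(A)\le\Pi_T^{\zeta-\epsilon}$. The bonus $w^*/[\nu^C(A)-\nu^M(A)]$ on $A$ makes the constraint bind and is below $\wbar$ for large $T$. The premium is thus at most $\wbar\,\Pi_T^{\zeta-\epsilon}$.

Conversely, every implementing wage has $w_C\ge w^*$. Restricting to histories with $\Lambda_T\le(\zeta+\epsilon)\tau_T$ gives
\[
  w_M\ge\Pi_T^{\zeta+\epsilon}\Bigl[w^*-\wbar\,\nu^C\bigl(\Lambda_T>(\zeta+\epsilon)\tau_T\bigr)\Bigr]
  \ge\tfrac12w^*\,\Pi_T^{\zeta+\epsilon}
\]
for large $T$. Letting $\epsilon\downarrow0$ gives the exponent. The smooth case follows from \eqref{eq:smoothasym} and $2\rb-1=\tanh(\Lb/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:harmonic}]
Any conjecture about effort implies an initial accuracy $\alpha\in[\alpha_L,\alpha_H]$. Reviewers' best responses are almost surely unique and are those of the benchmark started at $r_0=\alpha$. Lemma~\ref{lem:path}, Proposition~\ref{prop:vote}, \eqref{eq:smoothasym} and \eqref{eq:tilt} hold for each such starting value.

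Since $\Psi$ is increasing and $g$ is nonincreasing, the weight $g_t$ for $\alpha$ lies between the weights for $\alpha_H$ and $\alpha_L$. The expansion of $g_t$ in \eqref{eq:smoothasym} is therefore uniform in $\alpha$, and its remainder is summable. By Proposition~\ref{prop:vote}, there is a constant $K$ such that
\[
  \Bigl|\Lambda_T-2(2\rb-1)\sum_{t=1}^T\frac{Y_t}t\Bigr|\le K
\]
for all $\alpha$, all $T$, and all paths. So $\Lambda_T\le K$ off $E_T$, and $\Lambda_T\ge-K$ on $E_T$. Comparing each path's probability with the smaller of its two branch probabilities gives
\[
  1-W_T\le\nu^C(E_T^c)+\nu^M(E_T)\le e^K(1-W_T).
\]
Multiplying by $\Del$ at $\alpha=\alpha_H$ proves the first claim.

By \eqref{eq:tilt}, $1-W_T\le B_T$. Also $\rho_t\le1-\frac12(\sqrt{b_t}-\sqrt{p_t})^2$ and $p_t/b_t\le(1-\alpha_L)/\alpha_L$. Hence
\[
  B_T\le\exp\Bigl(-\tfrac12\Bigl[1-\sqrt{(1-\alpha_L)/\alpha_L}\Bigr]^2\sum_{t<T}b_t\Bigr).
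\]
Each $b_t$ is smallest at $\alpha=\alpha_H$, where the series diverges by \eqref{eq:asym}. Thus $\nu^C(E_T)\to1$ and $\nu^M(E_T)\to0$ uniformly in $\alpha$.

The wage gain from high effort is $w\Del[\nu^C(E_T)-\nu^M(E_T)]$, which converges uniformly to $w\Del>\kappa$. For large $T$, high effort is the strict best response under every conjecture. It is therefore an equilibrium choice, and the only one. Finally, $\PP^H(E_T)\to\alpha_H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:archive}]
By symmetry and the Markov property, the law of the archive given whether $a_{t_0}$ is correct is the same in both branches. The probability that $a_{t_0}$ is correct differs across branches by $\Pi_{t_0}\le1$. For the upper bound, it thus suffices to show that the archive's laws under the hypotheses $a_{t_0}=\theta$ and $a_{t_0}\ne\theta$ are at distance at most $\mu_n$.

Under both hypotheses, $a_{t_0}$ is a fair sign. Take consecutive archived dates $i<t$ and condition on the entries through $i$. The hypotheses disagree about whether $a_i$ is correct, so $a_t\ne a_i$ has probability $p_{i,t}$ under one and $b_{i,t}$ under the other. By \eqref{eq:multi},
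\[
  1\le\frac{1-p_{i,t}}{1-b_{i,t}}
  =\frac{b_{i,t}+\Pi_t/\Pi_i}{p_{i,t}+\Pi_t/\Pi_i}
  \le\frac{b_{i,t}}{p_{i,t}}\le\frac{\rb}{1-\rb}.
\]
Let $\xi$ and $\xi'$ be the conditional laws of $a_t$ under the first and second hypotheses. These inequalities make
\[
  \xi_+:=\frac{\rb\,\xi-(1-\rb)\xi'}{2\rb-1},
  \qquad
  \xi_-:=\frac{\rb\,\xi'-(1-\rb)\xi}{2\rb-1}
\]
probability laws. They satisfy $\xi=\rb\,\xi_++(1-\rb)\xi_-$ and $\xi'=(1-\rb)\xi_++\rb\,\xi_-$.

Now take $n$ independent signs, each positive with probability $\rb$ under the first hypothesis and $1-\rb$ under the second. Draw $a_{t_0}$ fairly, and draw each later entry from $\xi_+$ or $\xi_-$ according to the next sign. This procedure does not depend on the hypothesis, and it reproduces the archive's law under each. Randomized processing cannot increase total variation, so the distance is at most that between the two laws of the signs, which is $\mu_n$.

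For the reverse inequality, take $t_0=0$ and choose each later date sufficiently far beyond the previous one. Since $1-p_{i,t}$ and $b_{i,t}$ both tend to $\rb$, the laws of $(Y_{t_1},\ldots,Y_{t_n})$ in the two branches come arbitrarily close to the two laws of the signs. Their distance therefore approaches $\mu_n$.
\end{proof}

\end{document}
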